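# Optimal query complexity of quantum channel cloning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloner makes $n$ queries to an unknown quantum channel and has to imitate $n+k$ parallel uses of it, with Choi fidelity at least $1-\varepsilon$. For channels with input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$, we construct a cloner that attains Werner's pure-state cloning fidelity in dimension $rd_1d_2$. Hence $O(krd_1d_2/\varepsilon)$ queries suffice. We prove a matching lower bound, for every $k\ge1$ and against all sequential algorithms, when $rd_2\ge 3d_1$ and $d_2$ exceeds an absolute constant. At the boundary $rd_2=d_1$, the cost at fixed error drops to $O(d_1^2+d_1\sqrt k)$. For $d_1=d_2=d$ our bounds match at every Kraus rank: the query complexity is $\Theta(krd^2/\varepsilon)$ for $r\ge2$, and $\Theta(d^2+d\sqrt k)$ at fixed small error for $r=1$. This answers two questions of Fanizza, Grinko, Scharnhorst and Spilecki. Producing one extra use of a channel is as hard as learning it, and cloning has a Heisenberg-to-classical phase transition.

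## 1 Introduction

Two basic things can be done with an unknown quantum process: it can be described, and it can be copied. This paper concerns the second task, *quantum channel cloning*. An algorithm receives $n+k$ input systems and must act on them approximately as $\mathcal E^{\otimes(n+k)}$, although it may query $\mathcal E$ only $n$ times. We ask how large $n$ has to be.

For states, which are channels with input dimension one, the answer is known. Werner [Wer98] found the optimal cloner for pure states. Fanizza, Grinko, Scharnhorst and Spilecki [FGSS26] recently treated mixed states and showed that cloning them is as hard as learning them.

Much less is known for channels. Chiribella, D'Ariano and Perinotti [CDP08] solved $1\to2$ cloning of unitaries. Dür, Sekatski and Skotiniotis [DSS15] and Chiribella, Yang and Huang [CYH15] discovered *superreplication*: in fixed dimension, $n$ uses of a unitary can imitate almost $n^2$ uses. Sekatski, Guryanova, Kothakonda and Skotiniotis [SGKS25] showed that several families of noisy channels admit only linear rates.

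The cost of *learning* a channel, by contrast, is now understood. Let the channel have input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$. Then $O(rd_1d_2/\varepsilon^2)$ queries suffice for diamond norm error $\varepsilon$ [MB25, CYZ25], and Chen, Zhang and Yu [CZY26] proved that this is optimal for $rd_2\ge2d_1$. Later work extended the lower bound to all $rd_2>d_1$ and established the Heisenberg scaling $\Theta(rd_1d_2/\varepsilon)$ at the boundary $rd_2=d_1$ [CGO+26, HLY26, CO26].

This led [FGSS26] to ask whether channel cloning is as hard as channel learning, and whether it has a similar phase transition. We answer both questions affirmatively.

### 1.1 Main results

Throughout, $d_2\ge2$, $d_1/d_2\le r\le d_1d_2$ and $m=n+k$. The quality of a cloner is the fidelity between the Choi states of the implemented channel and of $\mathcal E^{\otimes m}$, in the worst case over $\mathcal E$. This is the measure used in [CDP08]. In diamond norm, cloning is impossible for every $n$ once $d_1\ge2$ (Proposition 2.3).

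Let $n^*(k,\varepsilon)$ be the least $n$ for which an $n\to n+k$ cloner with fidelity at least $1-\varepsilon$ exists. Below, $C_0$ and $\varepsilon_0$ are positive absolute constants.

**Theorem 1.1** (Cloner for all channels, Theorem 5.2(a) restated). *There is an $n\to m$ cloner with parallel queries whose fidelity is at least*
$$\binom{n+rd_1d_2-1}{n}\Big/\binom{m+rd_1d_2-1}{m}\ \ge\ 1-\frac{k\,rd_1d_2}{n}.$$

Our main theorem says that this is optimal away from the boundary.

**Theorem 1.2** (Away-from-boundary regime, Theorem 4.3 restated). *If $rd_2\ge3d_1$ and $d_2\ge C_0$, then for all $k\ge1$ and $\varepsilon\le\varepsilon_0$,*
$$n^*(k,\varepsilon)=\Theta(k\,rd_1d_2/\varepsilon).$$

At the boundary, the dependence on both $k$ and $\varepsilon$ changes.

**Theorem 1.3** (Boundary regime, Theorem 6.2 restated). *If $rd_2=d_1$ and $\varepsilon\le\varepsilon_0$, then*
$$n^*(k,\varepsilon)=O\big(d_1^2\log(1/\varepsilon)+d_1\sqrt{k\log(1/\varepsilon)}\big).$$
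*If moreover $r=1$ or $k\ge C_0d_1^2$, then $n^*(k,\varepsilon)=\Omega(d_1^2+d_1\sqrt k)$.*

When the two dimensions agree, no side condition remains.

**Corollary 1.4** (Cloning of $d$-dimensional channels). *Let $d_1=d_2=d$, $k\ge1$ and $\varepsilon\le\varepsilon_0$. If $r\ge2$, then $n^*(k,\varepsilon)=\Theta(krd^2/\varepsilon)$. If $r=1$ and $\varepsilon$ is fixed, then $n^*(k,\varepsilon)=\Theta(d^2+d\sqrt k)$.*

At fixed error, one extra use therefore costs $\Theta(rd^2)$ queries at every Kraus rank, the same as tomography. For Kraus rank one we also obtain exact constants.

**Theorem 1.5** (Isometries and unitaries). *Let $F^*$ be the optimal cloning fidelity for $r=1$.*

1. *For fixed $k$ and $d_2>d_1$, as $n\to\infty$, we have $1-F^*=(1+o(1))\,k\,d_1(d_2-d_1)/n$.*
2. *For $k=1$, $d_1=d_2=d$ and every $n$, we have $0\le\min\{1,(n+1)/d^2\}-F^*\le2/\sqrt d$.*

Table 1 compares the two tasks.

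| | $r=1$ | $2\le r\le d^2$ |
|---|---|---|
| Learning, diamond error $\varepsilon$ | $\Theta(d^2/\varepsilon)$ [HKOT23] | $\Theta(rd^2/\varepsilon^2)$ [MB25, CYZ25, CZY26] |
| Cloning, $k$ extra uses (**this work**) | $\Theta(d^2+d\sqrt k)$, $\varepsilon$ fixed | $\Theta(krd^2/\varepsilon)$ |

*Table 1: Query complexities for $d$-dimensional channels of Kraus rank at most $r$.*

### 1.2 Related work

Our lower bound follows the two-step plan of [CZY26]: prove hardness for isometries perturbed in orthogonal directions, then instantiate. The operator $\gamma$ in Section 3 is the analogue of their one-defect vector $|\gamma_1\rangle$. Both steps need new arguments, because we must detect the difference between $n$ and $n+1$ uses.

For hardness, we replace their packing argument by a commutator identity on the 3-sphere. It is an elementary case of the Bochner–Kodaira identity. For the instantiation, we need random isometries whose Kraus operators have an *exactly* prescribed Gram matrix. We obtain them from a finite chain of corrections on shrinking subspaces. The analysis uses Pisier's estimate for random quantum expanders [Pis14], transferred to Haar isometries in the manner of [GJN18].

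Our cloner reduces channels to isometries by random dilation [GMZ+25, YNU+25], a technique that grew out of the local test of [CYZ25]. The isometry cloner generalizes those of [Wer98, CDP08]. Its behavior at the boundary rests on the concentration of Young diagrams, as does [CYH15]. The case $d_1=1$ of our problem was solved in [FGSS26].

### 1.3 Discussion

Theorem 1.5(1) locates the source of the transition. The coefficient $d_1(d_2-d_1)$ counts the complex directions in which the *range* of an isometry can move. Rotations inside the range cost nothing at order $1/n$, and at the boundary no other directions are left.

Some cases with $d_1\ne d_2$ remain open. For large $r$, we have no matching lower bound when $d_1<rd_2<3d_1$ or $d_2<C_0$. For boundary channels with $r>1$, we do not know whether the term $d_1^2$ is necessary at small $k$. We do not study gate complexity.

## 2 Preliminaries

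### 2.1 Notation

All spaces carry fixed orthonormal bases. We write $|X\rangle\!\rangle$ for the vector of entries of a matrix $X$, $\|X\|$ for its operator norm and $\|X\|_F$ for its Frobenius norm. The Löwner order is denoted by $\sqsubseteq$.

Fidelity means $F(\sigma,\rho)=\|\sqrt\sigma\sqrt\rho\|_1^2$. If $F(\sigma,\rho)\ge1-\varepsilon$, then $\sigma$ has weight at least $1-\varepsilon$ on the support of $\rho$. Moreover, the probabilities of any measurement event under the two states differ by at most $\sqrt\varepsilon$.

For $S:\mathcal X\to\mathcal B\otimes\mathcal Y$, define $S^\sharp:\mathcal Y\to\mathcal B\otimes\mathcal X$ by $\langle b,x|S^\sharp|y\rangle=\langle b,y|S|x\rangle$. This reshaping is linear, preserves Frobenius inner products, and satisfies
$$(S^\sharp)^\dagger T^\sharp=(\operatorname{tr}_{\mathcal B}TS^\dagger)^{\mathrm T}.\tag{1}$$
The block row $(S\ \,T)$ has domain $\mathbb C^2\otimes\mathcal X$. We put $\operatorname{Gram}(S,T)=(S\ \,T)^\dagger(S\ \,T)$.

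### 2.2 Quantum channels

Let $\mathcal H_A=\mathbb C^{d_1}$, $\mathcal H_B=\mathbb C^{d_2}$ and $\mathcal H_E=\mathbb C^r$. The channels of Kraus rank at most $r$ are the maps $\mathcal E_V=\operatorname{tr}_E(V\cdot V^\dagger)$, where $V:\mathcal H_A\to\mathcal H_B\otimes\mathcal H_E$ is an isometry. The columns of $V^\sharp$ are the vectorized Kraus operators. The Choi state is thus $\rho_V=V^\sharp(V^\sharp)^\dagger/d_1$.

### 2.3 Channel cloners

**Definition 2.1.** An $n\to m$ cloner is a sequential algorithm, or quantum comb [CDP09], that makes $n$ queries to $\mathcal E_V$ and implements a channel from $\mathcal H_A^{\otimes m}$ to $\mathcal H_B^{\otimes m}$. If $\sigma_V$ is the Choi state of that channel, the fidelity of the cloner is $\inf_VF(\sigma_V,\rho_V^{\otimes m})$.

**Lemma 2.2.** *For every cloner there are a space $\mathcal G$ and a vector $\phi(V)\in(\mathcal H_B\otimes\mathcal H_A)^{\otimes m}\otimes\mathcal G$ that purifies $\sigma_V$ for every isometry $V$. Its entries are homogeneous polynomials of degree $n$ in the entries of $V$, with no complex conjugates.*

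*Proof.* Run the cloner on halves of maximally entangled states. Replace each query by $V$ and each other operation by a Stinespring isometry. Collect all discarded systems in $\mathcal G$. The final vector is linear in each of the $n$ occurrences of $V$. ∎

Sections 3 and 4 use no other property of the cloner. Their lower bounds therefore also hold for the easier task of preparing $m$ copies of the Choi state.

The next observation explains the choice of error measure.

**Proposition 2.3.** *If $d_1\ge2$ and $m>n$, every $n\to m$ cloner has diamond norm error at least $1$ on some channel.*

*Proof.* Choose $V$ with $V|a\rangle=|a\rangle_B|1\rangle_E$ for $a=1,2$, and let $V_\theta=V\operatorname{diag}(e^{i\theta},1,\dots,1)$. Feed in $(|1\rangle^{\otimes m}+|2\rangle^{\otimes m})/\sqrt2$ and measure the observable $|1\rangle\langle2|^{\otimes m}+|2\rangle\langle1|^{\otimes m}$. The ideal expectation is $\cos m\theta$. The cloner's expectation is a trigonometric polynomial of degree at most $n$. The functional $h\mapsto\frac1{2m}\sum_{j=1}^{2m}(-1)^jh(\pi j/m)$ equals $1$ on the former and $0$ on the latter. So the two differ by at least $1$ at some $\theta$. ∎

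### 2.4 Schur–Weyl duality

For a partition $\lambda\vdash m$, fix a minimal projection of type $\lambda$ in the group algebra of $\mathfrak S_m$. Let $\mathcal Q^N_\lambda$ be its range in $(\mathbb C^N)^{\otimes m}$. Then
$$(\mathbb C^N)^{\otimes m}\cong\bigoplus_\lambda\mathcal Q_\lambda^N\otimes\mathbb C^{f^\lambda},\qquad \dim\mathcal Q_\lambda^N=\frac{f^\lambda}{m!}\prod_{\square\in\lambda}\big(N+c(\square)\big).\tag{2}$$
Here $f^\lambda$ counts standard tableaux of shape $\lambda$, and the content $c(\square)$ is the column index minus the row index. In this decomposition $V^{\otimes m}=\bigoplus_\lambda V_\lambda\otimes I$. The sum of all transpositions acts on block $\lambda$ as the scalar $\sum_{\square\in\lambda}c(\square)$. We write $\mathrm{SW}(m,d)$ for the law of $\lambda$ in the maximally mixed state on $(\mathbb C^d)^{\otimes m}$.

## 3 Hardness of cloning channels

### 3.1 Hard instance

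**Definition 3.1.** A random pair of maps $V,\Delta:\mathcal H_A\to\mathcal H_B\otimes\mathcal H_E$ is *$N$-hard* if it has the following three properties.

- **Balance.** $\operatorname{Gram}(V,\Delta)=I$ and $\operatorname{Gram}(V^\sharp,\Delta^\sharp)=I_2\otimes\Lambda$, for a deterministic $\Lambda$ with $\frac{d_1}{2r}I\sqsubseteq\Lambda\sqsubseteq\frac{2d_1}rI$.
- **Invariance.** For every $u\in\mathrm{SU}(2)$, the block row $(V\ \,\Delta)(u\otimes I)$ has the same law as $(V\ \,\Delta)$.
- **Unpredictability.** For every measurable $M(V)\sqsupseteq0$ with $\operatorname{tr}M(V)\le1$, we have $\mathbb E\,\langle\!\langle\Delta|M(V)|\Delta\rangle\!\rangle\le d_1/N$.

Since $\|\Delta\|_F^2=d_1$, the last property says that $\Delta$ is spread over $N$ directions even for an observer who knows $V$.

### 3.2 Hardness of the cloning problem

For matrices $Q,Y$ of the same size, define
$$\gamma(Q,Y)=\sum_{t=1}^mQ^{\otimes(t-1)}\otimes Y\otimes Q^{\otimes(m-t)}.$$
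Let $P_\theta$ be the projector onto the blocks of $(\mathcal H_B\otimes\mathcal H_A)^{\otimes m}$ whose Young diagram has first row of length at most $\theta$. Identities on $\mathcal G$ are omitted.

**Theorem 3.2.** *Suppose an $N$-hard pair exists. Every $n\to m$ cloner with fidelity at least $1-\varepsilon$, where $\varepsilon\le1/16$, satisfies*
$$kN\le56\,\varepsilon\,(m+r^2).$$

*Proof.* Put $Q=V^\sharp\Lambda^{-1/2}$ and $Q'=\Delta^\sharp\Lambda^{-1/2}$. By balance, these are isometries with orthogonal ranges, and $\Pi=QQ^\dagger$ projects onto the support of $\rho_V$.

Let $\theta=4m/r+6\sqrt m$. Since $\|\rho_V\|\le2/r$, Fact 7.2 and Markov's inequality give $\operatorname{tr}(P_\theta\rho_V^{\otimes m})\ge1/2$. The projectors $P_\theta$ and $\Pi^{\otimes m}$ commute. The fidelity guarantee therefore yields
$$\|\Pi^{\otimes m}P_\theta\,\phi(V)\|^2\ge\tfrac12-\sqrt\varepsilon\ge\tfrac14,\qquad\|(I-\Pi^{\otimes m})\phi(V)\|^2\le\varepsilon.\tag{3}$$

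For a unit vector $z=(z_0,z_1)\in\mathbb C^2$, consider
$$g(z)=(\bar z_0Q^\dagger+\bar z_1Q'^\dagger)^{\otimes m}\,P_\theta\,\phi(z_0V+z_1\Delta).$$
This polynomial is homogeneous of degree $n$ in $z$ and of degree $m$ in $\bar z$. Lemma 3.4 gives $\int\|\bar\partial g\|^2\ge k\int\|g\|^2$. The derivative $\bar\partial$ does not act on $\phi$, so
$$\bar\partial g(z)=\gamma(z_0Q+z_1Q',\,-\bar z_1Q+\bar z_0Q')^\dagger\,P_\theta\,\phi(z_0V+z_1\Delta).$$
For each $z$, the pair $(z_0V+z_1\Delta,\,-\bar z_1V+\bar z_0\Delta)$ has the law of $(V,\Delta)$. Taking expectations and using (3), we obtain
$$\mathbb E\,\|\gamma(Q,Q')^\dagger P_\theta\,\phi(V)\|^2\ \ge\ k/4.\tag{4}$$

We now bound the same quantity from above. For fixed $V$, the function
$$X\longmapsto\big\|\gamma\big(Q,(I-\Pi)X^\sharp\Lambda^{-1/2}\big)^\dagger P_\theta\,\phi(V)\big\|^2$$
is a positive semidefinite Hermitian form in $X$. Its value at $X=\Delta$ is the integrand in (4). By Lemma 3.5 and (3), its trace is at most $\|\Lambda^{-1}\|(r+\theta)\varepsilon$. Unpredictability gives
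$$\frac k4\le\frac{2r}{d_1}(r+\theta)\,\varepsilon\cdot\frac{d_1}N\le\frac{2\varepsilon(4r^2+7m)}N,$$
where we used $6r\sqrt m\le3r^2+3m$. ∎

For isometries, and for direct sums of a few isometries, the argument can be run one column at a time. This gives explicit constants.

**Theorem 3.3.** *Write $d_1=a_1+\dots+a_s$ with positive integers $a_e$ and $s\le r$, and let $a=\min_ea_e$. Let $\alpha\ge1$ be an integer with $a_e+\alpha\le d_2$ for all $e$. Every $n\to m$ cloner with fidelity at least $1-\varepsilon$ satisfies*
$$\varepsilon\ \ge\ \frac{k\alpha a}{m+s-1+k\alpha a}.$$

*Proof.* Split $\mathcal H_A$ into coordinate blocks of dimensions $a_e$. Let the Kraus operator $K_e$ be a Haar random isometry from block $e$ into a fixed $(a_e+\alpha)$-dimensional subspace $\mathcal S_e\subseteq\mathcal H_B$, extended by zero. Choose the $K_e$ independently.

The map $Q=\sum_ea_e^{-1/2}|K_e\rangle\!\rangle\langle e|$ is an isometry onto the support of $\rho_V$. Hence $g=(Q^\dagger)^{\otimes m}\phi(V)$ satisfies $\|g\|^2\ge1-\varepsilon$.

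Regard $g$ as a polynomial in the nonzero columns $v_1,\dots,v_{d_1}$ of the Kraus operators and in their conjugates. Let $\mathsf D_i$ multiply each monomial by its degree in $\bar v_i$ minus its degree in $v_i$. Then $\sum_i\mathsf D_ig=kg$.

Fix a column $i$ in block $e$. Let $x$ be a uniform unit vector in the orthogonal complement of the range of $K_e$ in $\mathcal S_e$. Rotating $(v_i,x)$ by an element of $\mathrm{SU}(2)$ preserves the joint law of $x$ and all the columns. Applying Lemma 3.4 along $z\mapsto z_0v_i+z_1x$ and averaging gives
$$\mathbb E\langle g,\mathsf D_ig\rangle\le\frac1{a_e}\mathbb E\big\|\gamma(Q,|x,i\rangle\langle e|)^\dagger\phi\big\|^2=\frac1{\alpha a_e}\mathbb E\sum_{j=1}^\alpha\big\|\gamma(Q,|x_j,i\rangle\langle e|)^\dagger\phi\big\|^2,$$
where $x_1,\dots,x_\alpha$ is an orthonormal basis of that complement.

As $i$ and $j$ vary, the matrices $|x_j,i\rangle\langle e|$ are orthonormal and are annihilated by $Q^\dagger$. Sum over $i$ and apply Lemma 3.5 with $\theta=m$. This gives $k(1-\varepsilon)\le(m+s-1)\varepsilon/(\alpha a)$. ∎

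### 3.3 Technical lemmas

**Lemma 3.4.** *Define*
$$\partial=\bar z_0\partial_{z_1}-\bar z_1\partial_{z_0},\qquad \bar\partial=z_0\partial_{\bar z_1}-z_1\partial_{\bar z_0},\qquad \mathsf D=\sum_{c=0,1}(\bar z_c\partial_{\bar z_c}-z_c\partial_{z_c}).$$
*Every vector-valued polynomial $g$ in $z,\bar z$ satisfies $\int\|\bar\partial g\|^2\ge\int\langle g,\mathsf Dg\rangle$, where the integrals are uniform over the unit sphere of $\mathbb C^2$.*

*Proof.* The vector fields $\partial$ and $\bar\partial$ are complex conjugates of each other. They have zero divergence and annihilate $|z_0|^2+|z_1|^2$. Hence $\bar\partial^{\,*}=-\partial$ on the sphere. Evaluating on the four coordinate functions shows that $\bar\partial\partial-\partial\bar\partial=\mathsf D$. Therefore $\int\|\bar\partial g\|^2-\int\|\partial g\|^2=\int\langle g,\mathsf Dg\rangle$. ∎

**Lemma 3.5.** *Let $Q:\mathbb C^s\to\mathcal H_B\otimes\mathcal H_A$ be an isometry and let $\Pi=QQ^\dagger$. Let $Y_j$ be Frobenius-orthonormal matrices with $Q^\dagger Y_j=0$. For every $\theta\ge1$ and every vector $\psi$,*
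$$\sum_j\|\gamma(Q,Y_j)^\dagger P_\theta\psi\|^2\le(s+\theta-1)\,\|(I-\Pi^{\otimes m})\psi\|^2.$$

*Proof.* We may enlarge $\{Y_j\}$ to an orthonormal basis of $\{Y:Q^\dagger Y=0\}$. The operator $\mathcal J=\sum_j\gamma(Q,Y_j)\gamma(Q,Y_j)^\dagger$ does not depend on which basis is used.

Let $\Theta_t$ act as $I-\Pi$ on position $t$ and as $\Pi$ on all other positions. Let $\Theta=\sum_t\Theta_t$, so that $\Theta\sqsubseteq I-\Pi^{\otimes m}$. Use the basis $|x\rangle\langle i|$, with $x$ running over an orthonormal basis of $\ker\Pi$. This gives
$$\mathcal J=\sum_t\Theta_t\Big(s+\sum_{t'\ne t}(t\ t')\Big)=s\Theta+\Theta\Omega-\sum_t\Theta_t\Omega_t,$$
where $\Omega$ is the sum of all transpositions and $\Omega_t$ is the sum of those that fix $t$.

For $\mu\vdash m-1$, let $R_{t,\mu}$ be the projector onto block $\mu$ of the positions other than $t$. It commutes with $\Theta_t$. The range of $\sum_t\Theta_tR_{t,\mu}$ is a representation of $\mathfrak S_m$ induced from copies of $\mu$. By the branching rule, it contains only diagrams $\lambda$ obtained from $\mu$ by adding one box.

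On the part of this range with diagram $\lambda$, the operator $\mathcal J$ is therefore the scalar $s+c(\lambda/\mu)\le s+\lambda_1-1$. Hence $P_\theta\mathcal JP_\theta\sqsubseteq(s+\theta-1)\Theta$. ∎

## 4 Instantiation

A Haar random isometry $(V\ \,\Delta)$ violates the condition on $\operatorname{Gram}(V^\sharp,\Delta^\sharp)$ in Definition 3.1. We repair it by adding a second random tensor, which disturbs the input Gram matrix on a smaller subspace. A third tensor repairs that disturbance, and so on. The process stops at a one-dimensional subspace, where no error is left.

### 4.1 Construction

Let $\eta$ be a sufficiently small absolute constant, and let $C_0$ be sufficiently large in terms of $\eta$. Assume
$$d_2\ge C_0,\qquad3d_1/d_2\le r\le\eta^3d_1d_2.\tag{5}$$

**Subspaces.** Put $p_0=d_1$ and $p_1=r$. For $j\ge1$, put
$$p_{2j}=\max\{1,\lfloor\eta d_1/2^j\rfloor\},\qquad p_{2j+1}=\lfloor r/2^j\rfloor.$$
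Let $L\ge0$ be the least index with $p_{L+1}=1$.

Let $\mathcal X_0=\mathcal H_A$ and $\mathcal X_1=\mathcal H_E$. For $2\le\ell\le L+1$, choose pairwise orthogonal coordinate subspaces $\mathcal X_\ell$ of dimension $p_\ell$. They lie in $\mathcal H_A$ for even $\ell$ and in $\mathcal H_E$ for odd $\ell$. They fit because the dimensions halve, and because the maximum with $1$ matters only when $\mathcal X_2$ is the last subspace. Write $\Pi_\ell$ for the projector onto $\mathcal X_\ell$.

Split $\mathcal H_B$ into three coordinate subspaces of dimension $b=\lfloor d_2/12\rfloor$ and one of dimension at least $3d_2/4$. Let $\mathcal B_0$ be the large one and $\mathcal B_1$ the first small one. For $\ell\ge2$, let $\mathcal B_\ell$ be the second or third small one according to the parity of $\ell$. Put $b_\ell=\dim\mathcal B_\ell$.

By (5) and the inequality $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have for $1\le\ell\le L$
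$$\max\Big\{\frac{p_\ell}{p_{\ell+1}},\frac{p_{\ell+1}}{p_\ell}\Big\}\le\eta d_2\le24\eta b,\qquad p_\ell\,p_{\ell+1}\ge\frac{\eta\,d_1r}{2^{\ell+2}}.\tag{6}$$
Together with (5), this gives $2p_\ell\le b_\ell\,p_{\ell+1}$ for all $0\le\ell\le L$.

**Weights.** Put $w_\ell=\eta d_110^{-\ell}$ for $1\le\ell\le L$, and put $w_{L+1}=0$. Let $w_0=d_1-\sum_{\ell\ge1}w_\ell$, so that $w_0\ge8d_1/9$. For $1\le\ell\le L+1$, let $u_\ell=(w_{\ell-1}+w_\ell)/p_\ell$. Then
$$u_\ell\le\tfrac12\quad(\ell\text{ even}),\qquad \tfrac{8d_1}{9r}\le u_1\le\tfrac{d_1}r,\qquad u_\ell\le\tfrac{d_1}{20r}\quad(\ell\ge3\text{ odd}).\tag{7}$$

**Sampling.** Start from $H_0=I_2\otimes\big(I-\sum_{\text{even }\ell\ge2}u_\ell\Pi_\ell\big)$. For $\ell=0,\dots,L$, draw an independent Haar isometry $W_\ell:\mathbb C^2\otimes\mathcal X_\ell\to\mathcal B_\ell\otimes\mathcal X_{\ell+1}$, and set
$$(V_\ell\ \,\Delta_\ell)=W_\ell H_\ell^{1/2},\qquad H_\ell'=\operatorname{Gram}(V_\ell^\sharp,\Delta_\ell^\sharp),\qquad H_{\ell+1}=u_{\ell+1}I-H_\ell'.$$
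Abort as soon as one of the following checks fails.

- **(C1)** For $0\le\ell<L$: $\ \big\|H_\ell'-\frac{w_\ell}{p_{\ell+1}}I\big\|\le\frac{w_{\ell+1}}{2p_{\ell+1}}$.
- **(C2)** For $1\le\ell<L$: every traceless operator $Z$ on the range of $(V_\ell\ \,\Delta_\ell)$ satisfies $\|\operatorname{tr}_{\mathcal B_\ell}Z\|_F\le\frac1{14}\sqrt{p_\ell/p_{\ell+1}}\,\|Z\|_F$.

By (7), (C1) and induction, every level $\ell\le L$ that is reached satisfies
$$\frac{w_\ell}{2p_\ell}I\sqsubseteq H_\ell\sqsubseteq\frac{2w_\ell}{p_\ell}I,\qquad\operatorname{tr}_{\mathcal X_\ell}H_\ell=\operatorname{tr}_{\mathcal X_{\ell+1}}H'_\ell=w_\ell I_2.\tag{8}$$
In particular, the square roots exist. Let $\mathsf S$ be the event that all checks pass. On $\mathsf S$, define
$$V=\sum_{\ell\text{ even}}V_\ell+\sum_{\ell\text{ odd}}V_\ell^\sharp,\qquad\Delta=\sum_{\ell\text{ even}}\Delta_\ell+\sum_{\ell\text{ odd}}\Delta_\ell^\sharp.$$

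### 4.2 Existence

We need two estimates for Haar isometries. They are proved in Appendix A.

**Lemma 4.1.** *There are absolute constants $C,c>0$ such that a Haar isometry $W:\mathbb C^2\otimes\mathbb C^p\to\mathbb C^b\otimes\mathbb C^q$ has the following properties.*

1. *Let $H\sqsupseteq0$ satisfy $\operatorname{tr}_{\mathbb C^p}H=wI_2$ and $\|H\|\le2w/p$, and write $WH^{1/2}=(T_0\ \,T_1)$. For $0<t<1$,*
$$\Pr\big[\|\operatorname{Gram}(T_0^\sharp,T_1^\sharp)-\tfrac wqI\|>t\tfrac wq\big]\le e^{Cq-ct^2bp}.$$
2. *Suppose $\max\{p/q,q/p\}\le cb$. With probability at least $1-e^{-cbp}$, every traceless $Z$ satisfies $\|\operatorname{tr}_{\mathbb C^b}WZW^\dagger\|_F\le\frac1{14}\sqrt{p/q}\,\|Z\|_F$.*

**Theorem 4.2.** *Under (5), the pair $(V,\Delta)$ conditioned on $\mathsf S$ is $N$-hard with $N=\Omega(rd_1d_2)$.*

*Proof.* **Probability of $\mathsf S$.** At level $0$, apply Lemma 4.1(1) with $t=\eta/20$. Since $r\le\eta^3d_1d_2$ and $\eta$ is small, the check fails with probability $e^{-\Omega(\eta^2d_1d_2)}$.

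At a level $1\le\ell<L$, apply both parts of the lemma, with $t=1/20$. By (6), the checks fail with probability at most $2e^{-\Omega(bp_\ell)}$. Each integer occurs at most twice among $p_1,\dots,p_L$. A union bound gives $\Pr[\mathsf S]\ge1/2$ when $C_0$ is large.

**Balance.** Take two different levels. Either they use orthogonal subspaces of $\mathcal H_B$, or they use orthogonal subspaces of both $\mathcal H_A$ and $\mathcal H_E$. So neither Gram matrix has cross terms between levels.

For $1\le\ell\le L$, we have $H'_{\ell-1}+H_\ell=u_\ell I$ on $\mathbb C^2\otimes\mathcal X_\ell$. Since $\mathcal X_{L+1}$ is one-dimensional, (8) gives $H_L'=u_{L+1}I$. Summing these identities yields
$$\operatorname{Gram}(V,\Delta)=I,\qquad\operatorname{Gram}(V^\sharp,\Delta^\sharp)=I_2\otimes\sum_{\ell\text{ odd}}u_\ell\Pi_\ell.$$
The required bounds on $\Lambda$ follow from (7).

**Invariance.** Given the earlier levels, $(V_\ell\ \,\Delta_\ell)$ is uniform among the block rows with Gram matrix $H_\ell$. Multiply every level on the right by $u\otimes I$. This conjugates each $H_\ell$ and $H_\ell'$ by $u\otimes I$, and it fixes $H_0$. By induction on $\ell$, the joint law of the levels is unchanged. The checks are unchanged too.

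**Unpredictability.** We sample the same law in a way that separates $V$ from $\Delta$. Write
$$H_\ell=\begin{pmatrix}h_\ell&x_\ell\\x_\ell^\dagger&\tilde h_\ell\end{pmatrix},\qquad y_\ell=h_\ell^{-1/2}x_\ell.$$
Draw independent Haar isometries $(U_\ell\ \,U_\ell')$, and set
$$V_\ell=U_\ell h_\ell^{1/2},\qquad\Delta_\ell=U_\ell y_\ell+\xi_\ell,\qquad\xi_\ell=U_\ell'\,(\tilde h_\ell-y_\ell^\dagger y_\ell)^{1/2}.$$
This only replaces $H_\ell^{1/2}$ by a Cholesky factor, so the law is the same. Put $\xi_\ell=0$ at levels that are not reached.

Since $h_{\ell+1}=u_{\ell+1}I-(V_\ell^\sharp)^\dagger V_\ell^\sharp$, all the $h_\ell$ and $V_\ell$ are functions of $\mathbf U=(U_\ell)_\ell$ alone. Condition on a value of $\mathbf U$ that is compatible with $\mathsf S$.

The $U'_\ell$ are then independent Haar isometries into spaces of dimension $b_\ell p_{\ell+1}-p_\ell\ge b_\ell p_{\ell+1}/2$. So each $\xi_\ell$ has mean zero given the earlier levels, and the covariance of $\xi=(\xi_\ell)_\ell$ is block diagonal. By (6) and (8),
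$$\|\operatorname{Cov}(\xi\mid\mathbf U)\|\le\max_\ell\frac{4w_\ell}{b_\ell\,p_\ell\,p_{\ell+1}}\le\frac{80}{rd_2}.\tag{9}$$

Next we show that, on $\mathsf S$, the map $\Delta$ is a bounded linear function of $\xi$. We have $x_0=0$ and $x_{\ell+1}=-(V_\ell^\sharp)^\dagger\Delta_\ell^\sharp$. By (1),
$$x_{\ell+1}=-(V_\ell^\sharp)^\dagger\xi_\ell^\sharp-\big(\operatorname{tr}_{\mathcal B_\ell}U_\ell\,y_\ell\,h_\ell^{1/2}U_\ell^\dagger\big)^{\mathrm T}.\tag{10}$$
This recursion defines a linear map $\mathcal L$, depending only on $\mathbf U$, on the space of sequences with $U_\ell^\dagger\xi_\ell=0$ for all $\ell$. On $\mathsf S$ we have $\Delta=\mathcal L\xi$.

Taking traces in (10) gives $\operatorname{tr}x_{\ell+1}=-\operatorname{tr}x_\ell$. Hence $\operatorname{tr}(y_\ell h_\ell^{1/2})=\operatorname{tr}x_\ell=0$, and (C2) applies to the last term of (10). That term vanishes for $\ell=0$. Check (C1) gives $\|V_\ell^\sharp\|^2\le2w_\ell/p_{\ell+1}$. Combining these bounds with (8), we get for $\ell<L$
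$$\|y_{\ell+1}\|_F\le2\sqrt{\frac{w_\ell}{w_{\ell+1}}}\Big(\|\xi_\ell\|_F+\frac{\|y_\ell\|_F}{14}\Big)\le K\|\xi_\ell\|_F+\frac12\|y_\ell\|_F,\qquad K=2\sqrt{10/\eta}.$$
The second inequality uses $y_0=0$, and $w_\ell/w_{\ell+1}=10$ for $\ell\ge1$.

The triangle inequality now gives $\sum_\ell\|y_\ell\|_F^2\le4K^2\sum_\ell\|\xi_\ell\|_F^2$. Therefore $\|\mathcal L\|^2\le1+4K^2$. For any $M(V)$ as in Definition 3.1, (9) implies
$$\mathbb E\big[\mathbf 1_{\mathsf S}\,\langle\!\langle\Delta|M(V)|\Delta\rangle\!\rangle\,\big|\,\mathbf U\big]\le\operatorname{tr}\big(\mathcal L^\dagger M(V)\mathcal L\operatorname{Cov}(\xi\mid\mathbf U)\big)\le\frac{80(1+4K^2)}{rd_2}.$$
Average over $\mathbf U$ and divide by $\Pr[\mathsf S]$. This proves unpredictability with $N=rd_1d_2/(160(1+4K^2))$. ∎

**Theorem 4.3.** *If $rd_2\ge3d_1$, $d_2\ge C_0$ and $\varepsilon\le\varepsilon_0$, then $n^*(k,\varepsilon)=\Theta(krd_1d_2/\varepsilon)$.*

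*Proof.* The upper bound is Theorem 5.2(a).

For the lower bound, replace $r$ by $\min\{r,\lfloor\eta^3d_1d_2\rfloor\}$. This shrinks the class of channels, changes $r$ by at most a constant factor, and ensures (5). Theorem 4.2 gives an $N$-hard pair with $N=c_1rd_1d_2\ge c_1r^2$, for an absolute constant $c_1$.

By Theorem 3.2, $kN\le56\varepsilon(m+N/c_1)$. For $\varepsilon\le c_1/224$, this gives $m\ge kN/(112\varepsilon)\ge2k$. Hence $n\ge m/2=\Omega(kN/\varepsilon)$. ∎

## 5 The cloning algorithm

### 5.1 Cloning isometries

Let $V:\mathbb C^d\to\mathbb C^D$ be an unknown isometry. Write $d_\lambda=\dim\mathcal Q_\lambda^d$ and $D_\lambda=\dim\mathcal Q^D_\lambda$.

Let $\mathcal K^N$ stand for either $(\mathbb C^N)^{\otimes k}$ or $\mathcal Q^N_\kappa$, where $\kappa\vdash k$ has at most $d$ rows. For $\lambda\vdash m$ and $\mu\vdash n$, let $c_{\lambda\mu}$ be the multiplicity of $\mathcal Q_\lambda$ in $\mathcal Q_\mu\otimes\mathcal K$.

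**Lemma 5.1.** *There is an $n\to m$ cloner for isometries, with parallel queries, whose fidelity is at least*
$$\Big(\mathop{\mathbb E}_{\lambda\sim\mathrm{SW}(m,d)}a_\lambda\Big)^2,\qquad a_\lambda=\Big(\frac{\sum_\mu c_{\lambda\mu}D_\mu}{D_\lambda\dim\mathcal K^d}\Big)^{1/2}.$$

*Proof.* The space $\mathcal Q_\mu^N\otimes\mathcal K^N$ is the range of a projection in the group algebra of $\mathfrak S_m$, and this projection does not depend on $N$. Decompose it into minimal projections. This gives group algebra elements $J_{\lambda\mu i}$, for $1\le i\le c_{\lambda\mu}$, that embed $\mathcal Q_\lambda^N$ isometrically into $\mathcal Q^N_\mu\otimes\mathcal K^N$. For fixed $\mu$, their ranges are orthogonal. They intertwine $V^{\otimes m}$.

Put $\pi_{\lambda\mu}=D_\mu/\sum_{\nu}c_{\lambda\nu}D_\nu$. The cloner performs the following steps, coherently in $\lambda$.

1. Decompose the input according to (2).
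2. Map $v\in\mathcal Q^d_\lambda$ to $\sum_{\mu,i}\sqrt{\pi_{\lambda\mu}}\,|\mu,i\rangle\otimes J_{\lambda\mu i}v$.
3. Query $V$ on the first $n$ registers, which hold $\mathcal Q_\mu^d$. Set aside the last $k$ registers, which hold $\mathcal K^d$.
4. For $v'\in\mathcal Q^D_\mu$, apply
$$|\mu,i\rangle\otimes v'\longmapsto\sqrt{D_\mu/D_\lambda}\,\sum_yJ_{\lambda\mu i}^\dagger(v'\otimes y)\otimes|y\rangle,$$
where $y$ runs over an orthonormal basis of $\mathcal K^D$.
5. Discard $\mathcal K^d$ and $|y\rangle$, and undo (2) in dimension $D$.

If all $c_{\lambda\mu}$ vanish for some $\lambda$, that branch raises a failure flag. In this case $a_\lambda=0$.

Step 4 is an isometry. Indeed, $\operatorname{tr}_{\mathcal K^D}(J_{\lambda\mu'i'}J_{\lambda\mu i}^\dagger)$ intertwines the actions of $\mathrm U(D)$ on $\mathcal Q^D_\mu$ and $\mathcal Q^D_{\mu'}$. By Schur's lemma and a trace computation, it equals $\delta_{\mu\mu'}\delta_{ii'}(D_\lambda/D_\mu)I$.

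On the discarded registers, consider the functional
$$x\otimes|y\rangle\longmapsto\frac{\langle y,V^{\otimes k}x\rangle}{\sqrt{\dim\mathcal K^d}},$$
extended by zero to the flagged branches. It has norm one and does not depend on $\lambda$. It therefore selects one Kraus operator of the implemented channel. On $\mathcal Q_\lambda^d$, this Kraus operator equals
$$\sum_{\mu,i}\sqrt{\frac{\pi_{\lambda\mu}D_\mu}{D_\lambda\dim\mathcal K^d}}\ J_{\lambda\mu i}^\dagger V^{\otimes m}J_{\lambda\mu i}=a_\lambda V_\lambda.$$
Its contribution to the Choi fidelity is $\big(d^{-m}\sum_\lambda a_\lambda d_\lambda f^\lambda\big)^2$, which is the claimed bound. ∎

### 5.2 Cloning channels

**Theorem 5.2.** *For channels of Kraus rank at most $r$, there are $n\to m$ cloners with parallel queries that achieve the following.*

*(a) Fidelity at least $\prod_{t=n+1}^m\frac t{t+rd_1d_2-1}$. This is the ratio in Theorem 1.1.*

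*(b) For $0<\delta<1$, $\beta=2+\sqrt{\ln(1/\delta)}$ and $n>\beta d_1\sqrt m$, fidelity at least*
$$(1-\delta)^2\exp\Big(-\frac{k\,d_1(rd_2-d_1)}{n-\beta d_1\sqrt m}\Big).$$

*Proof.* By Fact 7.1, we can run the cloner of Lemma 5.1 on a random dilation of the channel, with $d=d_1$ and $D=rd_2$. We then discard the $m$ environments. Fidelity does not decrease under partial trace and is concave in each argument. So it suffices to bound $(\mathbb E\,a_\lambda)^2$.

(a) Take $\mathcal K^N=(\mathbb C^N)^{\otimes k}$. Then $c_{\lambda\mu}$ counts the standard fillings of $\lambda/\mu$. Given $\lambda$, choose a uniform standard tableau of shape $\lambda$, and let $c_t$ be the content of the box containing $t$. By (2),
$$a_\lambda^2=\mathbb E\Big[\prod_{t=n+1}^m\frac t{d(D+c_t)}\ \Big|\ \lambda\Big].$$
The number $c_t$ is the eigenvalue of the Jucys–Murphy element $\sum_{t'<t}(t'\ t)$. Each transposition has normalized trace $1/d$ on $(\mathbb C^d)^{\otimes m}$. Hence $\mathbb E\,c_t=(t-1)/d$.

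Apply Jensen's inequality twice, first to the square root and then to the convex function $\prod_t(D+c_t)^{-1/2}$. This gives
$$\mathbb E\,a_\lambda\ge\mathbb E\prod_{t=n+1}^m\sqrt{\frac t{d(D+c_t)}}\ge\prod_{t=n+1}^m\sqrt{\frac t{dD+t-1}}.$$

(b) Take $\mathcal K^N=\mathcal Q^N_\kappa$, where $\kappa\vdash k$ has at most $d$ rows and its first row has length $j=\lceil k/d\rceil$.

By Fact 7.3, $\lambda_d$ is a function of a uniform word that changes by at most one when one letter changes. Fact 7.2 and McDiarmid's inequality give $\lambda_d\ge m/d-\beta\sqrt m$ with probability at least $1-\delta$. On this event,
$$\lambda_d-k/d\ge(n-\beta d\sqrt m)/d>0,$$
and so $\lambda_d\ge j$.

All weights of $\mathcal Q_\lambda^d\otimes\overline{\mathcal Q^d_\kappa}$ then have entries at least $\lambda_d-j\ge0$. Its constituents are thus partitions $\mu$ with $\mu_d\ge\lambda_d-j$, and they occur with multiplicities $c_{\lambda\mu}$. In particular, $\sum_\mu c_{\lambda\mu}d_\mu=d_\lambda d_\kappa$.

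Each box of $\lambda/\mu$ satisfies $d+c(\square)\ge\mu_d+1>\lambda_d-k/d$. By (2),
$$a_\lambda^2=\sum_\mu\frac{c_{\lambda\mu}d_\mu}{d_\lambda d_\kappa}\prod_{\square\in\lambda/\mu}\frac{d+c(\square)}{D+c(\square)}\ge\exp\Big(-\frac{k(D-d)}{\lambda_d-k/d}\Big).$$
The claim follows. ∎

*Proof of Theorem 1.5(1).* Combine Theorem 5.2(b), taking $\delta=n^{-2}$, with Theorem 3.3, taking $s=1$ and $\alpha=d_2-d_1$. ∎

## 6 The boundary regime

At the boundary no hard pair exists, because the range of $V$ has no orthogonal complement. For unitaries, a combinatorial argument takes its place.

**Theorem 6.1.** *Let $m=n+1$, let $B$ be binomial with parameters $m$ and $1/d$, and let $u=\min\{d,B\}$. The optimal fidelity $F^*$ of $n\to n+1$ cloning of $d$-dimensional unitaries satisfies*
$$\big(\mathbb E\sqrt{u/d}\,\big)^2\le F^*\le\mathbb E\,u/d.$$

*Proof.* Call an irreducible representation of $\mathrm U(d)$ *polynomial* if its highest weight $\mu$ has $\mu_d\ge0$. Let $\kappa$ be a highest weight with $\sum_i\kappa_i=-1$. Let $p(\kappa)$ be the fraction of the dimension of $\mathcal Q_\kappa\otimes(\mathbb C^d)^{\otimes m}$ that lies in polynomial constituents. We first show that
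$$p(\kappa)\le\mathbb E\,u/d.\tag{11}$$

Let $w\in[d]^m$ be a uniform word. Let $u(w)$ be the largest $u\le d$ such that $u,u-1,\dots,1$ is a subsequence of $w$. A greedy scan from the right shows that $u(w)$ has the law of $u$.

Put $s=-\kappa_d$. Let $T$ be an independent uniform semistandard tableau of shape $\kappa+(s,\dots,s)$. By Fact 7.3, $p(\kappa)$ is the probability that the reading word of $T$, followed by $w$, contains $s$ disjoint subsequences $d,d-1,\dots,1$.

In such a subsequence, every letter larger than $u(w)$ comes from $T$. So each of these letters must occur at least $s$ times in $T$. But $T$ has only $sd-1$ boxes, and hence some letter occurs fewer than $s$ times. The letter counts of $T$ are exchangeable, so a uniformly chosen such letter is uniform on $[d]$. It is at most $u(w)$ with probability $\mathbb E\,u/d$. This proves (11).

*Upper bound.* Let $\Psi_U=(|U\rangle\!\rangle/\sqrt d)^{\otimes m}$ and $g(U)=\Psi_U^\dagger\phi(U)$. Put $h(U)=\Psi_U\otimes g(U)$. The Haar-averaged fidelity is $f=\|g\|^2=\langle h,\phi\rangle$, with norms and inner products taken in $L^2(\mathrm U(d))$.

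Decompose $L^2$ under the right translations $R_X$, and let $P_+$ project onto the polynomial components. By Lemma 2.2, $P_+\phi=\phi$ and $\|\phi\|=1$. Hence $f\le\|P_+h\|$.

The function $g$ has total degree $-1$, so its components $g_\kappa$ have $\sum_i\kappa_i=-1$. Moreover,
$$\langle h,R_Xh\rangle=(\operatorname{tr}X/d)^m\,\langle g,R_Xg\rangle.$$
Averaging over the conjugacy class of $X$ turns the last factor into $\sum_\kappa\|g_\kappa\|^2\chi_\kappa(X)/d_\kappa$. Integrate against $d_\mu\overline{\chi_\mu(X)}$ and sum over polynomial $\mu$. With (11), this gives
$$f^2\le\|P_+h\|^2=\sum_\kappa p(\kappa)\|g_\kappa\|^2\le f\cdot\mathbb E\,u/d.$$

*Lower bound.* Take $\kappa=(0,\dots,0,-1)$. Then $T$ is a column that misses one uniform letter $x$. The required subsequence exists exactly when $x\le u(w)$.

Condition on the shape $\lambda$ of $w$. By Fact 7.3, this event has probability $\sum_{\mu=\lambda-\square}d_\mu/(d\,d_\lambda)$. This is $a_\lambda^2$ in Lemma 5.1, with $k=1$ and $D=d$. Thus $a_\lambda^2=\mathbb E[u(w)/d\mid\lambda]$, and Jensen's inequality gives $\mathbb E\,a_\lambda\ge\mathbb E\sqrt{u/d}$. ∎

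*Proof of Theorem 1.5(2).* Clearly $\mathbb E\,u/d\le\min\{1,m/d^2\}$. Also,
$$\mathbb E\big(\sqrt B-\sqrt{m/d}\big)^2\le\frac{\operatorname{Var}B}{m/d}\le1.$$
Hence $\mathbb E\sqrt{u/d}\ge\min\{1,\sqrt m/d\}-1/\sqrt d$. Theorem 6.1 gives the claim. ∎

**Theorem 6.2.** *If $rd_2=d_1$ and $\varepsilon\le\varepsilon_0$, then $n^*(k,\varepsilon)=O\big(d_1^2\log(1/\varepsilon)+d_1\sqrt{k\log(1/\varepsilon)}\big)$. If also $r=1$ or $k\ge C_0d_1^2$, then $n^*(k,\varepsilon)=\Omega(d_1^2+d_1\sqrt k)$.*

*Proof.* For the upper bound, use Theorem 5.2(b) with $\delta=\varepsilon/2$. The exponential factor equals $1$, and the hypothesis holds once $n\ge16\beta^2d_1^2+4\beta d_1\sqrt k$.

Suppose $k\ge C_0d_1^2$. Use the cloner to prepare $\sigma_V$, and run state tomography on it as though it were $\rho_V^{\otimes m}$. By Fact 7.4, this learns the Choi state to trace norm error $O(d_1/\sqrt m)$ with probability at least $0.9-\sqrt\varepsilon\ge2/3$. The lower bound in Fact 7.4 then gives $n=\Omega(d_1\sqrt m)$, which is enough.

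Suppose instead that $r=1$ and $k<C_0d_1^2$. Ignoring $k-1$ of the systems turns the cloner into an $n\to n+1$ cloner with no smaller fidelity. Theorem 6.1 gives $n+1\ge(1-\varepsilon)d_1^2$, which is again enough. ∎

*Proof of Corollary 1.4.* The case $r=1$ is Theorem 6.2. For $r\ge2$, the upper bound is Theorem 5.2(a). If $r\ge3$ and $d\ge C_0$, the lower bound is Theorem 4.3. In the remaining cases, $r$ is at most an absolute constant. Theorem 3.3 with $s=2$ and $a=\alpha=\lfloor d/2\rfloor$ then gives $n=\Omega(kd^2/\varepsilon)$. ∎

## 7 Auxiliary facts

The proofs above rely on these known results.

**Fact 7.1** (Random dilation [GMZ+25, YNU+25]). *With $n$ parallel queries to $\mathcal E_V$, one can implement exactly $n$ parallel uses of the isometry $(I_B\otimes U)V$, averaged over a Haar random $U\in\mathrm U(r)$ common to all $n$ uses.*

**Fact 7.2** ([OW17]). *Let $\rho$ have rank $r$ and nonzero eigenvalues $\alpha_1\ge\dots\ge\alpha_r$. The Young diagram $\lambda$ measured on $\rho^{\otimes m}$ satisfies $|\mathbb E\lambda_i-\alpha_im|\le2\sqrt{\alpha_irm}$ for all $i\le r$.*

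**Fact 7.3** (RSK correspondence, see [Ful97]). *The following hold over the alphabet $[d]$.*

1. *The insertion tableau of a uniform word of length $m$ has shape distributed as $\mathrm{SW}(m,d)$. Given its shape, it is uniform.*
2. *Concatenate the reading words of independent uniform semistandard tableaux of shapes $\kappa$ and $\lambda$. The result has shape $\mu$ with probability equal to the fraction of the dimension of $\mathcal Q^d_\kappa\otimes\mathcal Q^d_\lambda$ occupied by copies of $\mathcal Q^d_\mu$. The shape of a concatenation depends only on the insertion tableaux of its two parts.*
3. *Row $d$ of the shape of a word has length equal to the largest number of disjoint subsequences $d,d-1,\dots,1$ in the word.*

**Fact 7.4** (Tomography). *A state of rank at most $r$ in dimension $N$ can be learned to trace norm error $\epsilon$, with probability $0.9$, from $O(rN/\epsilon^2)$ copies [OW16]. If $rd_2=d_1$ and $\epsilon$ is below an absolute constant, learning a channel to Choi-state trace norm error $\epsilon$ with probability $2/3$ requires $\Omega(d_1^2/\epsilon)$ queries [CGO+26].*

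**Fact 7.5** ([MM13, Corollary 17]). *Let $W$ be a Haar isometry into $\mathbb C^N$, and let $f$ be real-valued and $K$-Lipschitz in Frobenius norm. Then $\Pr[f(W)\ge\mathbb Ef+x]\le e^{-Nx^2/(12K^2)}$.*

## A Proof of Lemma 4.1

### A.1 The Gram matrix

Let $H'=\operatorname{Gram}(T_0^\sharp,T_1^\sharp)$. Haar invariance gives $\mathbb E\,T_{j}T_i^\dagger=\delta_{ij}\frac w{bq}I$. By (1), it follows that $\mathbb EH'=\frac wqI$.

For a unit vector $y\in\mathbb C^{2q}$, let
$$f_y(W)=\|(T_0^\sharp\ \,T_1^\sharp)\,y\|=\langle y,H'y\rangle^{1/2}.$$
This function is $\sqrt{2w/p}$-Lipschitz. Fact 7.5 gives
$$\Pr\big[|f_y-\mathbb Ef_y|\ge x\sqrt{w/q}\big]\le2e^{-bpx^2/24}.$$
Integrating this tail and using $\mathbb Ef_y^2=w/q$, we get $|\mathbb Ef_y-\sqrt{w/q}|\le7\sqrt{w/(bpq)}$.

If $t^2bp<84^2$, the claim is trivial for large $C$. Otherwise, take $x=t/12$. Then $|f_y^2-w/q|\le tw/(2q)$, except with probability $2e^{-\Omega(t^2bp)}$.

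The unit sphere of $\mathbb C^{2q}$ has a $1/4$-net of size at most $9^{4q}$. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on such a net. A union bound proves part 1. ∎

### A.2 The traceless part

Let $\Xi(W)$ be the norm of $Z\mapsto\operatorname{tr}_{\mathbb C^b}WZW^\dagger$ on traceless matrices, with Frobenius norms on both sides. We bound its mean by the method of [Pis14, GJN18].

Let $G$ be a $bq\times2p$ standard complex Gaussian matrix, with $q\times2p$ blocks $G_1,\dots,G_b$. In the polar decomposition $G=WS$, the factor $W$ is Haar distributed and independent of $S$.

By unitary invariance, $Z\mapsto\mathbb E\,SZS$ acts on traceless matrices as a scalar $a$. Since $\operatorname{tr}(Z^\dagger SZS)\ge s_{\min}(G)^2\|Z\|_F^2$, we have $a\ge\mathbb E\,s_{\min}(G)^2$. For $p\le cbq$ with $c$ small, standard singular value bounds [Ver18, Section 4.6] give $a\ge bq/4$.

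The map $Z\mapsto\mathbb E\sum_jG_jZG_j^\dagger$ vanishes on traceless matrices. Let $G'$ be an independent copy of $G$. Two applications of Jensen's inequality give
$$a\,\mathbb E\,\Xi\le\mathbb E\Big\|\sum_j\big(G_j\otimes\bar G_j-G'_j\otimes\bar G'_j\big)\Big\|\le2\,\mathbb E\Big\|\sum_jG_j\otimes\bar G_j'\Big\|.$$
The last step replaces $(G,G')$ by the identically distributed pair $\big(\frac{G+G'}{\sqrt2},\frac{G-G'}{\sqrt2}\big)$.

Let $N=\max\{2p,q\}$. For $\mathbf j\in[b]^{2N}$, put
$$\omega(\mathbf j)=\mathbb E\operatorname{tr}\big(G_{j_1}^\dagger G_{j_2}\cdots G_{j_{2N-1}}^\dagger G_{j_{2N}}\big),\qquad \omega_0=\mathbb E\operatorname{tr}|G_1|^{2N}.$$
Wick's formula gives $\omega(\mathbf j)\ge0$, and Hölder's inequality gives $\omega(\mathbf j)\le\omega_0$. Also, $\sum_{\mathbf j}\omega(\mathbf j)=\mathbb E\operatorname{tr}|\sum_jG_j|^{2N}=b^N\omega_0$. Hence
$$\mathbb E\operatorname{tr}\Big|\sum_jG_j\otimes\bar G'_j\Big|^{2N}=\sum_{\mathbf j}\omega(\mathbf j)^2\le b^N\omega_0^2.$$

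The usual tail bound for $\|G_1\|$ gives $\omega_0^{1/N}=O(N)$. Taking $2N$-th roots, we conclude that
$$\mathbb E\,\Xi=O\Big(\frac{N}{q\sqrt b}\Big)=O\Big(\sqrt{\max\{p/q,q/p\}/b}\Big)\cdot\sqrt{p/q}\le\frac1{28}\sqrt{p/q}$$
when $c$ is small.

Finally, $\Xi$ is $2$-Lipschitz, because
$$\big\|\operatorname{tr}_{\mathbb C^b}(WZW^\dagger-W'ZW'^\dagger)\big\|_F\le\|WZW^\dagger-W'ZW'^\dagger\|_1\le2\|W-W'\|_F\|Z\|_F.$$
Fact 7.5 with $x=\frac1{28}\sqrt{p/q}$ proves part 2. ∎
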